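# Shapley Values for Compositional Kernel Methods: Near-Linear Time and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines with a product kernel admit fast algorithms for Shapley values, and Mohammadi, Chau and Muandet asked whether the product form can be relaxed. We show that it can be replaced by the standard calculus of kernels: sums, products, positive power series, Laplace transforms and Bernstein functions, nested to any depth. If the graph of the construction has bounded treewidth, all $d$ Shapley values can be computed deterministically to $b$ bits in polynomial time. The time is near-linear in $d$ for Matérn and rational quadratic kernels, and for neural tangent kernels over normalized features. The reason is that these operations are contractions of the hyperbolic metric.

We also prove a dichotomy. For every finite set of polynomial operations that includes multiplication, either a Schwarz lemma holds and the problem is polynomial at every fixed treewidth, or it fails and the problem is #P-hard at some fixed treewidth. An arbitrarily small negative coefficient can cause this transition. The linear dependence of our exponent on treewidth is optimal under the exponential time hypothesis. The algorithm extends to MMD, HSIC and Shapley interactions of any order.

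## 1 Introduction

The Shapley value (Shapley, 1953) is the standard way to divide a prediction among the input features (Lundberg and Lee, 2017). Evaluating it is #P-hard already for a single threshold or logistic unit (Deng and Papadimitriou, 1994; Van den Broeck et al., 2022). Coalition sampling, which RKHS-SHAP (Chau et al., 2022) uses for general kernels, has a cost exponential in the number of correct digits.

Mohammadi, Chau and Muandet (2025) showed that product kernels avoid this cost. Their PKeX-Shapley algorithm finds all attributions in $O(d^2n)$ operations for $n$ training points. QuadraSHAP (Mohammadi et al., 2026) accelerates it by quadrature, and Marzouk et al. (2025) treat tensor trains. All three need the model as an explicit multilinear expression in functions of single features. The first open question of Mohammadi et al. (2025) is whether tractability survives beyond product kernels.

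There are two obstacles. Common kernels, such as Matérn and arc-cosine kernels, apply a singular nonlinearity to a quantity that takes exponentially many values over the coalitions. Deep kernels then nest such nonlinearities. Nesting can make degrees and Lipschitz constants grow exponentially, which is how a circuit would imitate a threshold unit.

We show that kernel constructions cannot use this growth. Their operations extend holomorphically to discs and half-planes, so they never increase hyperbolic distances. Each intermediate value can therefore be interpolated on a small grid, at any depth. This gives a polynomial-time algorithm for every construction of bounded treewidth, near-linear when the depth is polylogarithmic (Theorem 1).

We then show that this mechanism is the only one available for polynomial operations. A set of such operations either admits a metric that it contracts, or makes the problem #P-hard (Theorem 6). The treewidth assumption cannot be dropped either (Theorem 7). Finally, we cover kernel discrepancies and interaction indices, the latter being the second question of Mohammadi et al. (2025).

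## 2 Background

**Notation.** The feature set is $\mathcal D=\{1,\dots,d\}$, and a coalition is identified with its indicator $\sigma\in\{0,1\}^d$. Running times count bit operations on a random-access machine. A symbol such as $C_w$ denotes a constant that depends only on $w$ and on the fixed set of operations; it may change between occurrences. Proofs are in Appendix B.

**Shapley value.** For a game $F:\{0,1\}^d\to\mathbb R$, let $\bar F(t)=\mathbb E F(\sigma)$, with independent $\sigma_j\sim\mathrm{Bernoulli}(t_j)$. With $\mu(m)=m!\,(d-m-1)!/d!$, the Shapley value is

$$
\phi_j=\sum_{S\subseteq\mathcal D\setminus\{j\}}\mu(|S|)\big(F(S\cup\{j\})-F(S)\big)=\int_0^1\partial_j\bar F(t,\dots,t)\,dt. \tag{1}
$$

The second form is due to Owen (1972).

**Kernel rules.** We use two ranges. A *similarity* lies in $[-1,1]$ and is typically a value of a positive definite kernel. A *dissimilarity* lies in $[0,\infty)$ and is typically a value of a conditionally negative definite kernel, such as a squared distance. We write $\delta(x)$ for the distance from $x$ to the boundary of its range, so $\delta(x)=1-|x|$ or $\delta(x)=x$.

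For a vector $x$ of similarities and a vector $r$ of dissimilarities, put $E_{m,\gamma}(x,r)=x^me^{-\langle\gamma,r\rangle}$, where $m$ is a multi-index and $\gamma\ge0$. A *kernel rule* is a function of one of the forms

$$
g=\int E_{m,\gamma}\,d\nu(m,\gamma), \tag{K1}
$$

$$
g=a_0+\langle a,r\rangle+\int(1-E_{m,\gamma})\,d\nu(m,\gamma). \tag{K2}
$$

In (K1), $\nu$ is a positive measure of mass at most one, and the output is a similarity. In (K2), $a_0,a\ge0$, the positive measure $\nu$ is $\sigma$-finite, the integral is finite everywhere, and the output is a dissimilarity.

These are the classical closure operations for the two kinds of kernels (Berg et al., 1984). For similarities they are exhaustive: up to scaling, every continuous function on $[-1,1]$ that preserves positive definiteness has the form (K1) (Schoenberg, 1942). FitzGerald et al. (1995) prove the analogue in several variables.

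## 3 Shapley Values for Compositional Kernel Methods

### 3.1 Value Function for Compositional Kernels

A *circuit* is a directed acyclic graph with three kinds of nodes.

- A *feature node* holds a bit $\sigma_j$.
- A *leaf* reads one feature node and returns one of two tabulated rational numbers in a specified range.
- A *gate* applies a function to the values of leaves or other gates.

A gate is either linear or taken from a fixed finite *library*. A linear gate computes $\lambda x+\lambda'x'+\lambda''$ within one range, with rational coefficients. We require $|\lambda|+|\lambda'|+|\lambda''|\le1$ for similarities and nonnegative coefficients for dissimilarities. Library functions must be computable at rational arguments to any number of bits in polynomial time.

The output node is a similarity without successors, and its value is a game $F(\sigma)\in[-1,1]$. We write $s$ for the number of nodes, $h$ for the depth, and $\beta$ for the largest bit length of a leaf value or linear coefficient. The *width* $w$ is the treewidth of the graph in which each node and its inputs form a clique. A *kernel circuit* is a circuit whose gates are all kernel rules. This extends the computation skeletons of Daniely et al. (2016).

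Suppose that $f(\mathbf x)=\sum_{i=1}^n\alpha_ik(\mathbf x,\mathbf x^{(i)})$, where $k$ is built by kernel rules from per-feature kernels $k_j$. Each training point gives a kernel circuit whose leaves equal $k_j(x_j,x_j^{(i)})$ when $j$ is present. The values for absent features determine the value function.

- **Neutral removal** uses $1$ for similarities and $0$ for dissimilarities. For product kernels, this is the value function of Mohammadi et al. (2025).
- **Interventional removal** uses $k_j(\tilde x_j,x_j^{(i)})$ for a background point $\tilde{\mathbf x}$. A background sample is handled by averaging.

By linearity, it suffices to treat one circuit.

**Theorem 1.** *Fix a library of kernel rules. Given a kernel circuit and $b\ge1$, a deterministic algorithm computes all $d$ Shapley values, each within $2^{-b}$, in time*

$$
C_w\,s\,L^{O(w)},\qquad L=b+\beta+h+\log s .
$$

There is no assumption on bandwidths, on Lipschitz constants, or on the distance of the data from singularities of the kernel.

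Matérn, rational quadratic and product kernels have $s=O(d)$, $h=O(\log d)$ and $w\le2$. For them, all attributions of $f$ are obtained within $2^{-b}\|\alpha\|_1$ in time $nd\cdot\mathrm{poly}(b,\beta,\log d)$. For neural tangent kernels over normalized features, the bound gains a factor polynomial in the number of layers. Appendix A gives the circuits.

### 3.2 Computing the Shapley Values

We call a library, and the circuits over it, *contractive* if the following holds. There are an integer $\kappa\ge8$ and, on each range, a function $\omega$ that is continuous in the interior and satisfies $\delta\le\omega\le4\delta$. For every library or linear gate $g$ and every point $x$ of its domain, $g$ extends holomorphically to the polydisc $|z_i-x_i|\le\omega(x_i)/\kappa$, and for $\eta\le1/\kappa$,

$$
|z_i-x_i|\le\eta\,\omega(x_i)\ \text{ for all }i
\quad\Longrightarrow\quad
|g(z)-g(x)|\le\eta(1+\kappa\eta)\,\omega(g(x)). \tag{2}
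$$

Coordinates on the boundary have $\omega(x_i)=0$ and stay frozen, so no regularity is required there.

**Proposition 2.** *Every library of kernel rules is contractive, with $\omega(x)=1-x^2$ for similarities and $\omega(r)=2r$ for dissimilarities.*

Contraction makes the game nearly low-rank across every small cut. For a set $X$ of nodes, let $\mathcal D_X$ be the features whose nodes lie in $X$. Let $\partial X$ be the set of nodes that have a successor on the other side of the partition $(X,X^c)$.

**Proposition 3.** *In a contractive circuit, let $|\partial X|\le c$, with integers $c,p\ge1$. There are $M\le C_c(\beta h^2p)^c$ and maps $\Phi_X,\Psi_X$ into $\mathbb Q^M$ such that*

$$
\big|F(\sigma,\tau)-\langle\Phi_X(\sigma),\Psi_X(\tau)\rangle\big|\le8^{1-p}
$$

*for all assignments $\sigma$ to $\mathcal D_X$ and $\tau$ to the remaining features. Each entry of $\Phi_X(\sigma)$ has $C_c(\beta hp)^{O(1)}$ bits and is computable in time $C_c|X|(\beta hp)^{O(1)}$.*

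**From one cut to all features.** Interpolation has signed weights, so interpolating at all nodes at once could amplify errors exponentially in $s$. We instead split the circuit recursively and keep a short weighted list of actual partial coalitions for each part. When two parts merge, we shorten the list while preserving the mean of $\Phi_X$. The weights stay positive, so errors only add. This is Carathéodory recombination, as used for cubature by Litterer and Lyons (2012). A second short list, a barycentric spanner (Awerbuch and Kleinberg, 2008), carries all marginal contributions at once.

**Proposition 4.** *For a contractive circuit and $t\in[0,1]^d$ with $O(L)$-bit rational entries, $\bar F(t)$ and all $\partial_j\bar F(t)$ can be computed within $2^{-b}$ in total time $C_w\,s\,L^{O(w)}$.*

It remains to evaluate the integral in (1). For kernel circuits, the number of quadrature nodes is independent of $d$.

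**Proposition 5.** *There is an explicit quadrature rule with $O(b^2)$ rational nodes of $O(b)$ bits, and total absolute weight $2^{O(b)}$, that evaluates (1) within $2^{-b}$ for every kernel circuit.*

**Comparison to earlier methods.** QuadraSHAP also applies quadrature to (1). Its integrand has a closed form, which is unavailable here. Bachmayr et al. (2021) approximate tree-structured compositions by tensor networks, and Proposition 3 shares their idea of discretizing intermediate values. Their bounds concern finitely smooth functions and grow with a power of $1/\varepsilon$ and with the product of the Lipschitz constants along a path. Ours are polynomial in $\log(1/\varepsilon)$ and in the depth.

## 4 The Limits of Tractability

### 4.1 Which operations can be allowed

Let $\mathcal P$ be a finite library of polynomials with rational coefficients. Each maps a cube $[-1,1]^m$ into $[-1,1]$, and $\mathcal P$ contains the product $xy$. A $\mathcal P$-circuit uses only similarities. Let $\mathcal U(\mathcal P)$ be the set of univariate polynomials that can be built from one variable using $\mathcal P$ and linear gates.

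**Theorem 6 (Dichotomy).**

1. *If $|f'(0)|\le1$ for all $f\in\mathcal U(\mathcal P)$, then $\mathcal P$ is contractive. All Shapley values of a $\mathcal P$-circuit can then be computed within $2^{-b}$ in time $C_w(s+\beta+b)^{O(w)}$.*
2. *Otherwise, there is a constant $w_0$ such that computing one Shapley value within $2^{-b}$, with $b$ in unary, is #P-hard for $\mathcal P$-circuits of width at most $w_0$. This holds under neutral removal.*

Polynomial kernel rules fall in the first case, because they map the unit polydisc into the unit disc. The transition can occur exactly where positivity fails. Take $\mathcal P=\{xy,g_\varepsilon\}$, where

$$
g_\varepsilon(x)=(1-\varepsilon)x+\varepsilon x^3,\qquad \varepsilon\in[-\tfrac12,1]\cap\mathbb Q .
$$

For $\varepsilon\ge0$ this is a kernel rule. For every $\varepsilon<0$ we have $g_\varepsilon'(0)>1$, and the problem is #P-hard.

Hardness comes from iterating a map near a repelling fixed point. Bezáková et al. (2020) use this idea for the independence polynomial. Encoding subset sums in Shapley values goes back to Deng and Papadimitriou (1994).

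### 4.2 Which graphs can be allowed

**Theorem 7.** *Under the exponential time hypothesis, no algorithm computes a Shapley value of every kernel circuit within $2^{-b}$ in time $C(w)(s+\beta+b)^{o(w)}$, for any computable function $C$. This holds even if all gates are products and convex combinations.*

## 5 Explaining Discrepancies and Interactions

Write $k_S$ for a kernel after neutral removal of the features outside $S$. Following Mohammadi et al. (2025), the MMD and HSIC games substitute $k_S$ into the empirical statistics, so they have the form

$$
v(S)=\sum_{a,a'}c_{aa'}\,k_S(\mathbf x^{(a)},\mathbf x^{(a')}).
$$

Here $\sum|c_{aa'}|=4$ for MMD. For HSIC with an output kernel bounded by one, the sum is at most $16$. The Shapley interaction index of a set $T$ is $I(T)=\int_0^1\partial_T\bar F(t,\dots,t)\,dt$ (Grabisch et al., 2000).

**Proposition 8.** *For kernels given by kernel circuits, the following can be computed within $2^{-b}$:*

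1. *all MMD or HSIC Shapley values on $n$ points, in time $C_w\,n^2s\,L^{O(w)}$;*
2. *any prescribed interaction index $I(T)$ of a circuit, in time $C_w\,s\,(L+|T|)^{O(w)}$.*

## 6 Conclusion, Limitation, and Discussion

Product structure is not needed to compute Shapley values of kernel methods to arbitrary precision. At bounded treewidth, any nesting of kernel rules is tractable. Among polynomial operations, contraction separates the tractable libraries from the #P-hard ones.

These are complexity results. The hidden exponents are large, and we make no claim about practical speed. We do not treat the conditional-expectation value function. Division by an input-dependent norm is not a kernel rule, so neural tangent kernels on unnormalized inputs are not covered. Positive definiteness of the final kernel alone is insufficient: a Gaussian kernel with a rank-one Mahalanobis metric is already #P-hard, as noted after the proof of Theorem 6. We leave open whether the criterion in Theorem 6 is decidable.

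# Appendix

## A Examples of Kernel Circuits

**Radial kernels.** A continuous normalized radial kernel that is positive definite in every dimension has the form $\int e^{-\gamma r}d\nu(\gamma)$, with $r$ the squared distance and $\nu$ a probability measure (Schoenberg, 1938). Its circuit is a balanced sum of the leaves $(x_j-x_j')^2/\ell_j^2$, followed by one gate of type (K1). This covers Matérn, rational quadratic and powered exponential kernels, with fixed rational shape parameter and arbitrary length scales $\ell_j$.

**Infinitely wide networks.** Let $\Sigma_0=\Theta_0=d^{-1}\sum_jk_j$, with $k_j(x,x)=1$. Binary and one-hot features are examples. The functions

$$
g_0(x)=1-\frac{\arccos x}{\pi},\qquad g_1(x)=xg_0(x)+\frac{\sqrt{1-x^2}}{\pi}
$$

have nonnegative Taylor coefficients that sum to one. The Gaussian-process kernel and the normalized tangent kernel (Jacot et al., 2018) of a bias-free ReLU network satisfy

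$$
\Sigma_\ell=g_1(\Sigma_{\ell-1}),\qquad
\Theta_\ell=\frac{\Sigma_\ell+\ell\,\Theta_{\ell-1}\,g_0(\Sigma_{\ell-1})}{\ell+1}.
$$

This is a kernel circuit with $s=O(d+\ell)$, $h=O(\log d+\ell)$ and $w\le5$.

**Hierarchical and recurrent kernels.** Any formula of unary and binary kernel rules that uses each feature once has width at most two. An example is the recursion $\Sigma_j=g(\lambda\Sigma_{j-1}+(1-\lambda)k_j)$, whose depth is of order $d$.

## B Proofs

We begin with two auxiliary results. To *override* a node is to replace its value by a constant in its range. The *height* of a point $x$ is $|\log_2\delta(x)|$ if $x$ is interior, and $0$ if it is on the boundary.

**Proposition 9.** *In a contractive circuit, fix $\sigma$ and any set of overrides. Put $\eta_0=1/(4\kappa h)$.*

*(a) Let $f(x)$ be the output when a given leaf or gate is overridden by $x$. For interior $x$, the function $f$ extends holomorphically to $|z-x|\le\eta_0\delta(x)$. On this disc, $|f(z)-f(x)|\le8|z-x|/\delta(x)$ and $|f(z)|\le2$.*

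*(b) If all overrides have height at most $R$, then all leaf and gate values have height at most $4R+C\beta h$, where $C$ depends only on the library.*

*(c) If the overrides are rationals of at most $m$ bits, then every leaf or gate value $y$ can be computed within $2^{-m}\delta(y)$. The computation visits only ancestors, stops at overridden nodes, and costs $\mathrm{poly}(m,\beta,h)$ per node.*

**Proof.** (a) Measure the change at a node of value $y$ in units of $\omega(y)$. The initial change is at most $\eta=|z-x|/\delta(x)\le\eta_0$. While all changes are at most $2\eta$, each gate increases the largest change among its inputs by a factor of at most $1+2\kappa\eta_0=1+1/(2h)$, by (2). Since $(1+1/(2h))^h<2$, induction shows that all changes stay below $2\eta$. The holomorphic extensions can therefore be composed. At the output, $\omega\le4$ and $|f(x)|\le1$, which gives both bounds.

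(b) Let $o=0$ for similarities and $o=1$ for dissimilarities. For interior $x$, put

$$
\varrho(x)=\frac1{\ln2}\left|\int_o^x\frac{du}{\omega(u)}\right|,
$$

and put $\varrho=0$ on the boundary. Then $\varrho(x)$ lies between one quarter of the height of $x$ and its height.

Consider an open face of the domain of a gate $g$, obtained by freezing some coordinates at boundary values and keeping the others interior. By (2), the subset on which $g$ takes a given boundary value is open. It is also closed. Hence $g$ is either a boundary constant on the face or interior throughout it.

In the second case, letting $\eta\to0$ in (2) gives $\sum_i|\partial_ig(x)|\,\omega(x_i)\le\omega(g(x))$, summed over the free coordinates. Let $x^\circ$ be the point of the face whose free coordinates equal $o$. Moving from $x^\circ$ to $x$, each coordinate at constant speed in the metric $du/\omega$, gives

$$
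\varrho(g(x))\le\varrho(g(x^\circ))+\max_i\varrho(x_i).
$$

The first term is $O(1)$ for library gates, which have finitely many faces, and $O(\beta)$ for linear gates. Leaves have $\varrho=O(\beta)$. So $\varrho\le R+O(\beta h)$ throughout the circuit.

(c) Evaluate in topological order. Apply each gate to its computed inputs, and approximate the result $v$ within $\theta\delta(v)$, where $\theta=2^{-m}/(16\kappa h^2)$. In the units of (a), the errors at depth $k$ satisfy

$$
\eta_{k+1}\le\eta_k(1+\kappa\eta_k)+2\theta .
$$

Here we used $\delta(v)\le\delta(y)+|v-y|\le2\omega(y)$. Induction gives $\eta_k\le2k\theta(1+1/(4h))^k\le4k\theta$. The error at $y$ is thus at most $16h\theta\,\delta(y)\le2^{-m}\delta(y)$.

Boundary values are recognized exactly, from the finite table of faces for library gates and by exact arithmetic for linear gates. For other values, (b) gives $|\log_2\delta(v)|=O(m+\beta h)$, so polynomially many bits suffice. ∎

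**Proposition 10.** *Let $\ell_a$ be the Lagrange basis for $p+1$ equally spaced points spanning an interval $J$. Then $\sum_a|\ell_a|\le8^p$ on $J$. Suppose that a real function on $J$ extends holomorphically, with modulus at most $2$, to a disc of radius $\rho$ around each point of $J$. Then its interpolation error is at most $2(|J|/\rho)^{p+1}$.*

**Proof.** After rescaling to $J=[0,p]$, we have $|\ell_i|\le p^p/(i!\,(p-i)!)$. The sum is at most $(2p)^p/p!\le(2e)^p$. The second claim follows from the Lagrange remainder formula and Cauchy's estimate. ∎

### Proof of Proposition 2

Freeze the boundary coordinates of $x$. Let the others range over the product $\Omega$ of open unit discs and open right half-planes. On $\Omega$ we have $|E_{m,\gamma}|\le1$. So a rule (K1) is holomorphic with $|g|\le1$, and the same holds for linear similarity gates.

For (K2), truncate $\nu$ to finite measures. This gives holomorphic functions with nonnegative real part that converge at all real points of $\Omega$. Such a sequence is locally bounded, so Montel's theorem gives a holomorphic extension with $\operatorname{Re}g\ge0$.

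If $g(x)$ is a boundary point, then $g$ is constant by the maximum principle, and (2) holds. Otherwise, $g$ maps $\Omega$ into the open disc or half-plane. For an interior point $y$, define

$$
m_y(z)=\frac{z-y}{\omega(y)+\epsilon_y(z-y)},
$$

with $\epsilon_y=-y$ for similarities and $\epsilon_y=1$ for dissimilarities. This Möbius map takes the disc or half-plane onto the unit disc and sends $y$ to $0$.

Let $|z_i-x_i|\le\eta\,\omega(x_i)$ with $\eta\le1/8$. Then $|m_{x_i}(z_i)|\le\rho:=\eta/(1-\eta)$ for each free coordinate. The Schwarz lemma on the polydisc gives $|m_{g(x)}(g(z))|\le\rho$. Therefore

$$
|g(z)-g(x)|\le\frac{\rho}{1-\rho}\,\omega(g(x))=\frac{\eta}{1-2\eta}\,\omega(g(x)),
$$

which implies (2) with $\kappa=8$. ∎

### Proof of Proposition 3

List $\partial X$ in topological order as $v_1,\dots,v_{c'}$, where $c'\le c$.

**Grids.** Put $R_k=5^k\lceil C\beta h+1\rceil$, with $C$ from Proposition 9(b). In the range of $v_k$, the interior points of height at most $R_k$ form $O(R_k)$ dyadic intervals, on each of which $2^i\le\delta\le2^{i+1}$ for some $i$. Split each into $8^c/\eta_0$ equal pieces. Let $\Gamma_k$ consist of $p+1$ equally spaced points on each piece, together with the boundary points of the range. Then $|\Gamma_k|\le C_c\beta h^2p$.

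For interior $y$ of height at most $R_k$, let $\ell_a(y)$, $a\in\Gamma_k$, be the Lagrange weights of the leftmost piece containing $y$, and zero at other grid points. For boundary $y$, put $\ell_a(y)=\mathbf 1[a=y]$. If $v_k$ is a feature node, use $\Gamma_k=\{0,1\}$ with the same indicator weights.

**One interpolation.** Fix $(\sigma,\tau)$. Let $F_k(a_1,\dots,a_k)$ be the output when $v_1,\dots,v_k$ are overridden by these values. Let $y_k=y_k(a_{<k})$ be the value of $v_k$ under the first $k-1$ overrides. Then

$$
F_{k-1}(a_{<k})=F_k(a_{<k},y_k).
$$

For grid points $a_{<k}$, use Proposition 9(c) to compute $\tilde y_k$ within $\min(\eta_0,8^{-cp-1})\,\delta(y_k)$ of $y_k$. Its height is at most $4R_{k-1}+C\beta h+1\le R_k$.

By Proposition 9(a), replacing $y_k$ by $\tilde y_k$ changes the output by at most $8^{-cp}$. Each piece has length at most $8^{-c}$ times the radius of holomorphy. So Proposition 10 gives

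$$
\Big|F_{k-1}(a_{<k})-\sum_{a_k\in\Gamma_k}\ell_{a_k}(\tilde y_k)\,F_k(a_{\le k})\Big|\le3\cdot8^{-cp}.
$$

For feature nodes and boundary values, the left side is zero.

**All interpolations.** Apply this for $k=1,\dots,c'$, and replace $F_{c'}$ by a computed value $\tilde F_{c'}$ of accuracy $8^{-(c+1)p}$. Each sum has total absolute weight at most $8^p$. Hence

$$
\Big|F(\sigma,\tau)-\sum_{a\in\Gamma_1\times\dots\times\Gamma_{c'}}\tilde F_{c'}(a)\prod_{k}\ell_{a_k}\big(\tilde y_k(a_{<k})\big)\Big|
\le3\cdot8^{-cp}\sum_{k=0}^{c-1}8^{kp}+8^{-p}\le8^{1-p}.
$$

**Separation.** Trace the computation of $\tilde y_k(a_{<k})$ backwards from $v_k$. An arc that crosses the partition starts at a node of $\partial X$ that precedes $v_k$, and this node is overridden. So, for fixed $a$, the computation uses only nodes on the side of $v_k$. Likewise, $\tilde F_{c'}(a)$ uses only the side of the output.

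Let $\Phi_X(\sigma)_a$ be the product of the factors on side $X$, and $\Psi_X(\tau)_a$ the product of the others. The bounds on time and bit length follow from Proposition 9(c). ∎

### Proof of Proposition 4

**A balanced hierarchy.** A graph with $s$ vertices and treewidth $w$ has a rooted binary tree decomposition of depth $O(\log s)$ with bags of size at most $c=3w+3$. It can be found with $C_ws$ word operations (Bodlaender, 1996; Bodlaender and Hagerup, 1998).

Assign each circuit node to a bag that contains it and its inputs. Each bag receives at most $c$ nodes. By inserting copies of bags, give each node its own leaf of the decomposition tree. Call the set of nodes assigned to a rooted subtree a *cluster*. The nonempty clusters form a binary hierarchy of height $H\le C_w\log s$, from singletons to the whole circuit.

Let $X$ be a cluster and $v\in\partial X$. Then $v$ belongs to its own assigned bag and to that of a successor on the other side. So $v$ belongs to the top bag of the subtree, and $|\partial X|\le c$.

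Apply Proposition 3 to all clusters, with a common $M\ge2$ and $\xi=8^{1-p}$. We choose $p$ at the end.

**Seminorms.** For a signed measure $Q$ on assignments to $\mathcal D_X$, define

$$
\|Q\|_X=\max_\tau\Big|\sum_\sigma Q(\sigma)F(\sigma,\tau)\Big|,\qquad
\Phi_X(Q)=\sum_\sigma Q(\sigma)\Phi_X(\sigma).
$$

If $X$ has children $Y$ and $Z$, in either order, then

$$
\|Q\|_X\le\|Q\|_1,\qquad
\|Q'\otimes Q''\|_X\le\|Q'\|_Y\|Q''\|_1,\qquad
\Phi_X(Q)=0\ \Rightarrow\ \|Q\|_X\le\xi\|Q\|_1. \tag{3}
$$

Let $\pi_X$ be the product of the laws $\mathrm{Bernoulli}(t_i)$ over $\mathcal D_X$. For $j\in\mathcal D_X$, let $\pi_X^j=\partial\pi_X/\partial t_j$, so that $\|\pi^j_X\|_1=2$. At the root, these measures integrate $F$ to $\bar F(t)$ and $\partial_j\bar F(t)$.

**The mean.** We construct probability measures $P_X$ with at most $M+1$ atoms. For singletons, $P_X=\pi_X$. For $X=Y\cup Z$, Carathéodory's theorem reduces $P_Y\otimes P_Z$ to at most $M+1$ of its atoms while preserving $\Phi_X$. This takes polynomial time in exact rational arithmetic. Round the weights to dyadic numbers with $O(p+\log M)$ bits, keeping a probability measure and changing it by at most $\xi$ in $\ell_1$. By (3),

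$$
\|P_X-\pi_X\|_X\le\|P_Y-\pi_Y\|_Y+\|P_Z-\pi_Z\|_Z+3\xi .
$$

Hence $\|P_X-\pi_X\|_X\le3s\xi$ for all $X$.

**The derivatives.** We also keep a list $B_X$ of at most $M$ assignments. For singletons, it contains all assignments. For $X=Y\cup Z$, consider the candidates

$$
(B_Y\times\operatorname{supp}P_Z)\ \cup\ (\operatorname{supp}P_Y\times B_Z).
$$

Choose $B_X$ among them so that $\Phi_X(B_X)$ is a basis of the span of all candidate vectors, and every candidate vector has coefficients in $[-2,2]$. To find it, start from any basis and swap in a candidate whenever one of its coefficients exceeds $2$ in modulus. Each swap more than doubles the modulus of a nonzero maximal minor on a fixed set of rows. These minors have polynomial bit length, so there are polynomially many swaps.

Define a matrix $U_Y:\mathbb R^{B_Y}\to\mathbb R^{B_X}$ as follows. Send $Q$ to $Q\otimes P_Z$, and replace each candidate by its expansion in $B_X$. Then round the matrix entries toward zero to dyadic numbers with $O(p+\log M)$ bits, changing each column by at most $\xi$ in $\ell_1$. By (3),

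$$
\|U_YQ\|_1\le2M\|Q\|_1,\qquad
\|U_YQ-Q\otimes P_Z\|_X\le(2M+2)\,\xi\,\|Q\|_1 .
$$

Define $U_Z$ symmetrically.

For the analysis, put $Q^j_X=\pi^j_X$ at the singleton of feature $j$, and $Q^j_X=U_YQ^j_Y$ when $j\in\mathcal D_Y$. Then $\|Q^j_X\|_1\le N:=2(2M)^H$. Write

$$
Q_X^j-\pi_X^j=(U_YQ_Y^j-Q_Y^j\otimes P_Z)+(Q_Y^j-\pi_Y^j)\otimes P_Z+\pi_Y^j\otimes(P_Z-\pi_Z).
$$

This gives

$$
\|Q_X^j-\pi_X^j\|_X\le3MN\xi+\|Q_Y^j-\pi_Y^j\|_Y+6s\xi .
$$

The error at the root is at most $H(3MN+6s)\xi$.

**The output.** At the root $X$, evaluate $F$ to dyadic accuracy $\xi$ on $\operatorname{supp}P_X$ and on $B_X$. The first set of values gives $\bar F(t)$ within $(3s+1)\xi$. The second gives a vector $u_X$. Compute $u_Y=U_Y^\top u_X$ down the hierarchy, exactly. At the singleton of feature $j$, return $u(1)-u(0)$. This number equals the pairing of $u_X$ with $Q_X^j$ at the root. Its error is therefore at most

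$$
\big(H(3MN+6s)+N\big)\,8^{1-p}.
$$

Since $H\le C_wL$ and $\log M\le C_w\log(Lp)$, taking $p=\lceil C_w'L^2\rceil$ with $C_w'$ large enough makes both errors at most $2^{-b}$. Then $M\le C_wL^{O(w)}$.

A cluster needs $O(M^2)$ evaluations of $\Phi_X$ and linear algebra of cost $C_w\,\mathrm{poly}(M,L)$. Numbers in the downward pass have $O(H(p+\log M))$ bits. Since $\sum_X|X|\le s(H+1)$, the total time is $C_wsL^{O(w)}$. ∎

### Proof of Proposition 5

Expand functions on the cube in the characters $\chi_T=\prod_{j\in T}(2\sigma_j-1)$. The norm $\|F\|_A=\sum_T|\hat F(T)|$ is submultiplicative. We claim that, in a kernel circuit, every similarity $x$ has $\|x\|_A\le1$, and every dissimilarity $r$ has $\|e^{-\lambda r}\|_A\le1$ for all $\lambda\ge0$. This is a Boolean counterpart of the random-feature construction of Daniely et al. (2017).

A real function of one bit with values $a,a'$ has norm $\max(|a|,|a'|)$, which settles the leaves. If the claim holds for the inputs of a gate, then $\|E_{m,\gamma}\|_A\le1$, which settles (K1). For (K2) with $\nu$ of finite mass $|\nu|$,

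$$
\|e^{-\lambda g}\|_A\le e^{-\lambda|\nu|}\exp\Big(\lambda\Big\|\int E_{m,\gamma}\,d\nu\Big\|_A\Big)\le1 .
$$

General $\nu$ follows by taking limits. This proves the claim.

With $u=2t-1$, formula (1) becomes

$$
\phi_j=\frac12\int_{-1}^1G_j(u)\,du,\qquad G_j(u)=2\sum_{T\ni j}\hat F(T)\,u^{|T|-1}.
$$

Thus $|G_j|\le2$ on the complex unit disc.

Put $q=b+2$. Discarding the set where $\delta(u)<2^{-q}$ costs at most $2\cdot2^{-q}$. Halve each of the remaining $2q$ dyadic intervals, and integrate the degree-$q$ interpolant on each half. By Proposition 10, with $|J|/\rho\le1/2$, this costs at most $2^{-q}$ more. The rule has at most $4q(q+1)$ nodes and rational weights of total modulus at most $8^q$. ∎

### Proof of Theorem 1

Use Proposition 5 with accuracy $2^{-b-1}$. By Proposition 2 the circuit is contractive, so Proposition 4 applies at each of the $O(b^2)$ nodes. Precision $O(b)$ there suffices to absorb the total weight $2^{O(b)}$. ∎

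### Proof of Theorem 6

**Part 1: constructing the metric.** Let $\mathcal U_{\mathbb R}$ be defined like $\mathcal U(\mathcal P)$, but with real coefficients in the linear gates. By continuity, $|f'(0)|\le1$ on $\mathcal U_{\mathbb R}$. Define

$$
\omega(x)=\sup\{|f'(0)|:\ f\in\mathcal U_{\mathbb R},\ f(0)=x\}.
$$

Then $\omega\le1$, and $f(u)=x+\delta(x)u$ shows that $\omega\ge\delta$. If $g$ is a gate and $f_i\in\mathcal U_{\mathbb R}$, then $g(f_1(\pm u),f_2(\pm u),\dots)$ belongs to $\mathcal U_{\mathbb R}$ for every choice of signs. The chain rule gives

$$
\sum_i|\partial_ig(x)|\,\omega(x_i)\le\omega(g(x)) \tag{4}
$$

on the closed cube. Applied to convex combinations, (4) shows that $\omega$ is concave, hence continuous in the interior.

Taking powers gives $m|x|^{m-1}\omega(x)\le1$ for all $m\ge1$. In particular, $\omega(\pm1)=0$. If $0<\delta=\delta(x)\le1/2$, take $m=\lceil1/\delta\rceil$. Then $|x|^{m-1}\ge(1-\delta)^{1/\delta}\ge1/4$, so $\omega(x)\le4\delta$. For $\delta>1/2$, the same bound follows from $\omega\le1$.

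**Part 1: proving (2).** Fix $g\in\mathcal P$ and $x$, and consider the polynomial

$$
q(\zeta)=g\big((x_i+\omega(x_i)\zeta_i)_i\big)-g(x).
$$

Let $\zeta$ be real with $|\zeta_i|\le1/8$, and put $x_i(u)=x_i+u\,\omega(x_i)\zeta_i$ for $0\le u\le1$. Then

$$
\omega(x_i(u))\ge\delta(x_i(u))\ge\delta(x_i)/2\ge|x_i'(u)|.
$$

By (4),

$$
\Big|\frac{d}{du}q(u\zeta)\Big|\le\omega\big(g(x(u))\big)\le4\big(\delta(g(x))+|q(u\zeta)|\big).
$$

Grönwall's inequality gives $|q(\zeta)|\le e^4\omega(g(x))$ on this real cube.

The degrees and numbers of variables in $\mathcal P$ are bounded. By equivalence of norms, the moduli of the coefficients of $q$ sum to at most $\kappa\,\omega(g(x))$, with $\kappa$ depending only on $\mathcal P$. The constant coefficient is zero. By (4), the moduli of the linear coefficients sum to at most $\omega(g(x))$. So for complex $\zeta$ with $|\zeta_i|\le\eta\le1$,

$$
|q(\zeta)|\le(\eta+\kappa\eta^2)\,\omega(g(x)).
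$$

This is (2). For linear gates, (2) follows directly from (4).

The integrand in (1) has degree less than $d$. So it is integrated exactly by interpolation at $d+1$ equally spaced nodes, with total absolute weight at most $8^d$. Applying Proposition 4 at these nodes with precision $b+3d$ proves Part 1.

**Part 2: amplifying small signals.** Let $f\in\mathcal U(\mathcal P)$ have $\lambda=|f'(0)|>1$. For a suitable sign, $f_1(u)=\pm(f(u)-f(-u))/2$ has $f_1(0)=0$ and $f_1'(0)=\lambda$. Fix $k$ with $\lambda^k\ge2$, and put $A(u)=f_1^{\circ k}(2\lambda^{-k}u)$. This is computed by a circuit of constant size, and $|A(u)-2u|\le Ku^2$ on $[-1,1]$ for some constant $K\ge1$. We claim that

$$
|A^{\circ m}(u)-2^mu|\le2K(2^mu)^2\qquad\text{whenever }2^m|u|\le\frac1{2K}. \tag{5}
$$

Indeed, if the bound holds at step $i<m$, then $|A^{\circ i}(u)|\le2^{i+1}|u|$. The next error is at most $K(2^{i+1}u)^2+4K(2^iu)^2=2K(2^{i+1}u)^2$.

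Let $\theta=2^{-m}\le1/(8K)$, and say that a node *represents* $y$ if its value is $\theta y$. Suppose that a node represents $y$ with $|y|\le2$. By (5), squaring it and applying $A^{\circ m}$ gives a node that represents $y^2$ with error at most $32K\theta$.

**Part 2: the reduction.** We reduce from the #P-complete problem of counting the sets $S$ with $\sum_{j\in S}a_j=a_*$, for positive integers $a_1,\dots,a_N,a_*$. We may assume that all solutions have a known size $r$. To arrange this, add a sufficiently large integer $W_0$ to each $a_j$, add $rW_0$ to $a_*$, and sum the answers over $r$. Put

$$
W=a_*+\sum_ja_j,\qquad y(S)=\frac{\sum_{j\in S}a_j-a_*}{W},\qquad \varepsilon=\frac1{5\,(N+1)!}.
$$

Use features $0,\dots,N$, with leaves $z_j=1-\sigma_j$. A chain of convex combinations computes $\sum_{j\ge1} a_jz_j/\sum_{j\ge1} a_j$. One more linear gate then represents $y(S)$ exactly. Form $(\theta^2-(\theta y)^2)/2$ and apply $A^{\circ(m+1)}$. By (5), the result represents $1-y^2$ with error $e_0\le2K\theta$.

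Now perform the squaring step $J$ times, where $2^J\ge W^2\ln(1/\varepsilon)$. While the errors are at most one, they satisfy $e_{i+1}\le3e_i+32K\theta$. So $e_J\le48K3^J\theta$. Choose $m$ to make this at most $\varepsilon$. Both $J$ and $m$ can be taken polynomial in the input length.

The ideal value $(1-y^2)^{2^J}$ equals $1$ on solutions. Elsewhere $|y|\ge1/W$, so the ideal value is at most $\varepsilon$. The last node therefore represents the indicator of the solutions within $2\varepsilon$. Multiply it by $z_0$ to obtain the output.

Let $Z$ be the number of solutions. The weights in (1) sum to one, so

$$
\big|-\phi_0/\theta-\mu(r)Z\big|\le2\varepsilon,\qquad \mu(r)\ge5\varepsilon .
$$

Thus knowing $\phi_0$ within $\theta\varepsilon/4$ determines $Z$. The circuit is a chain of constant-size blocks, with consecutive blocks sharing one node. Its width therefore depends only on $\mathcal P$. ∎

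**Remark.** Consider the kernel $\exp(-B\langle a,\mathbf x-\mathbf x'\rangle^2)$, with $a_0=W$ and $B\ge\ln(1/\varepsilon)$. Explain the all-ones point against the zero background, with one training point satisfying $\langle a,\mathbf x'\rangle=a_*$. The game is within $\varepsilon$ of $z_0$ times the indicator of the solutions. So its Shapley values are #P-hard as well.

### Proof of Theorem 7

Under the exponential time hypothesis, $k$-Clique on $N$ vertices has no algorithm with running time $C(k)N^{o(k)}$ (Chen et al., 2006). Assume that $N$ is a power of two, and identify the vertices with $\{0,1/(N-1),\dots,1\}$. For each $i\le k$, a convex combination of $\log_2N$ fresh leaves with values in $\{0,1\}$ gives a node $v_i$ that ranges over the vertices.

Let $P(x,y)$ be the polynomial of degree less than $N$ in each variable that interpolates the adjacency matrix. Its rational coefficients have $\mathrm{poly}(N)$ bits. Assume that the graph has an edge, and let $\Lambda\ge1$ be the sum of their moduli. Then $P/\Lambda$ is a convex combination of signed monomials. The signs are supplied by one leaf whose two values are both $-1$, as interventional removal allows. Let

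$$
F=(1-\sigma_0)\prod_{i<j}\frac{P(v_i,v_j)}{\Lambda},
$$

with each factor computed by its own formula of binary gates.

After deleting the $v_i$ and the sign leaf, every node has at most one successor. The remaining graph has treewidth at most two, so $w\le k+3$.

If there is no $k$-clique, then $\phi_0=0$. Otherwise, all marginal contributions of feature $0$ are nonpositive and $|\phi_0|\ge\Lambda^{-k^2}/d!$. So $s$, $\beta$ and the required precision $b$ are polynomial in $N$. The assumed algorithm would then decide $k$-Clique in time $C'(k)N^{o(k)}$. ∎

### Proof of Proposition 8

Part 1 follows by applying Theorem 1 to each pair of points.

For Part 2, put $u=2t-1$. Then

$$
2^{-|T|}\,\partial_T\bar F(t,\dots,t)=\sum_{T'\supseteq T}\hat F(T')\,u^{|T'|-|T|}.
$$

This is bounded by one on the unit disc, so the quadrature rule of Proposition 5 applies to it. It also equals the mean of $\chi_TF$ when features in $T$ have probability $1/2$ and the others have probability $t$.

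The game $\chi_TF$ is bounded by one. It satisfies Proposition 3 after $\Phi_X$ and $\Psi_X$ are multiplied by the corresponding signs. The proof of Proposition 4 therefore computes its mean. Working to precision $O(b+|T|)$ gives the claim. ∎

## C FAQ

**Why compute to $b$ bits rather than exactly?** Gaussian and Matérn kernel values are generally irrational. Even for polynomial rules, $h$ squarings can produce numbers with $2^h$ digits. Time polynomial in $b$ is the usual meaning of computing a real number in polynomial time, and our upper and lower bounds both use it.

**Why not expand the kernel into product kernels?** For one radial kernel, one can discretize its Gaussian scale mixture and apply PKeX-Shapley or QuadraSHAP to each term. Under nesting, powers of sums must be expanded, and the number of product terms can grow exponentially. Theorem 1 never forms this expansion.
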